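\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ya}{Y^{(\alpha)}}
\newcommand{\sa}{\sqrt{\alpha}\,}
\newcommand{\eqd}{\overset{D}{=}}

\title{Stationary Behavior of Constant Stepsize Stochastic Approximation:\\
A One-Step Proof of the Gaussian Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant stepsize $\alpha$, a stochastic approximation (SA) algorithm settles into a stationary distribution of width $\sqrt{\alpha}$ around its target. Chen, Mou and Maguluri showed, under a uniqueness assumption on an integral equation, that the rescaled stationary distribution becomes Gaussian as $\alpha\to0$ for (1) stochastic gradient descent (SGD) on a smooth and strongly convex objective, (2) linear SA with a Hurwitz matrix, and (3) contractive SA. We give one short proof for all three cases, under the original hypotheses and without the uniqueness assumption. The proof looks at a single update. Up to errors of size $o(\alpha)$, adding the noise dilates the candidate Gaussian, and applying the drift undoes the dilation. Since an update contracts the Wasserstein-1 distance by a factor $1-c\alpha$, the stationary distribution is within $o(1)$ of that Gaussian. No tightness argument, auxiliary recursion, Stein equation or central limit theorem is used.
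\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms in optimization and reinforcement learning look for a root $x^*$ of an operator $F:\R^d\to\R^d$ that can only be evaluated with noise. With a constant stepsize $\alpha$ and a starting point $X_0^{(\alpha)}\in\R^d$, they take the form of the SA recursion
\begin{align}\label{eq:sa}
X_{k+1}^{(\alpha)}=X_k^{(\alpha)}+\alpha\left(F(X_k^{(\alpha)})+w_k\right),
\end{align}
where $\{w_k\}$ is the noise. The iterates keep fluctuating around $x^*$, and their long-run distribution rarely has a closed form. It simplifies when the stepsize is small. For the rescaled iterates $\Ya_k=(X_k^{(\alpha)}-x^*)/\sqrt{\alpha}$, \citet{CMM} study the two weak limits
\begin{align*}
\Ya_k\overset{k\to\infty}{\Longrightarrow}\Ya\overset{\alpha\to0}{\Longrightarrow}Y .
\end{align*}
Their main theorem (Theorem 2.1 of the arXiv version) concerns SGD. It states that both limits exist, that $Y$ satisfies an integral equation, and that $Y$ is Gaussian if this equation has only one solution. Their Theorems 2.2 and 2.3 state the same for linear and contractive SA. The purpose of this paper is to prove these results more simply.

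\subsection{Main Contributions}

\textit{A One-Step Proof.} Let $A$ be the Jacobian of $F$ at $x^*$, let $Z$ have the expected Gaussian limit distribution, and let $w$ be an independent copy of the noise. An update of $\Ya_k$ applies a deterministic contraction $T_\alpha$ and then adds $\sa w$. We compare $\Ya$ with the slightly dilated Gaussian $(I-\alpha A)Z$, because the two halves of the update move it around a cycle:
\begin{align}\label{eq:cycle}
(I-\alpha A)Z\ \xrightarrow{\ \text{apply }T_\alpha\ }\ Z\ \xrightarrow{\ \text{add }\sa w\ }\ (I-\alpha A)Z .
\end{align}
Each arrow is accurate to $o(\alpha)$ in Wasserstein-1 distance. The first does not involve the noise, and follows from the definition of the derivative. The second does not involve the nonlinearity, and follows from one Taylor expansion. A point that a $(1-c\alpha)$-contraction moves by $o(\alpha)$ is within $o(1)$ of the fixed point, and this finishes the proof. Both errors are evaluated at an explicit Gaussian, so we need no moment bound on the iterates that is uniform in $\alpha$.

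\textit{The Theorem at Full Strength.} We use only two moments of the noise and differentiability of $F$ at the single point $x^*$. The uniqueness assumption is not needed, and the contraction may hold in any norm. Under slightly stronger hypotheses, the same inequalities also give a rate of convergence.

\subsection{An Illustrative Example}

Take $d=1$ and $F(x)=-x$, and let the $w_k$ be independent fair signs. Then $\Ya_{k+1}=(1-\alpha)\Ya_k+\sa w_k$, and the stationary distribution is a scaled Bernoulli convolution. Here $A=-1$ and $Z\sim\mathcal N(0,1/2)$. The first arrow of (\ref{eq:cycle}) is the identity
\[
(1-\alpha)(1+\alpha)Z=Z-\alpha^2Z .
\]
For the second arrow, the variables $Z+\sa w$ and $(1+\alpha)Z$ are centered, with variances $\frac12+\alpha$ and $\frac12+\alpha+\frac{\alpha^2}{2}$. The variance $1/2$ is the only choice for $Z$ that makes these agree to first order. In distribution, both variables are $Z$ plus a small independent perturbation. Lemma \ref{le:noise} shows that, because $Z$ has a smooth density, only the first two moments of the perturbation matter at order $\alpha$.

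\subsection{Related Literature}

Gaussian limits for constant stepsize SA go back to \citet{KH} and \citet{Pflug}. The recent proofs that we know of take one of four routes. Several of them also treat Markovian noise or stronger metrics, which we do not. The comparison below concerns the steps that remain when the noise is additive and i.i.d.

\textit{Compactness.} \citet{CMM} obtain $\Ya$ from an ergodicity theorem of \citet{Yu}. They bound its second moment uniformly in $\alpha$, extract convergent subsequences, and use uniform integrability to pass to the limit in an identity for characteristic functions. The limit must then be identified from the resulting equation, which is where their uniqueness assumption enters.

\textit{Auxiliary recursions.} \citet{Wei} and \citet{ZX} approximate the iterates by a linear recursion and then establish a central limit theorem for that recursion. For nonsmooth operators, \citet{ZHCX} reduce to a recursion with Gaussian noise and use a prelimit coupling.

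\textit{Stein's method.} \citet{Wang} compare one update with the generator of an Ornstein--Uhlenbeck process. This requires a Stein equation and moment estimates for the stationary distribution. For noise with three moments, it gives the Wasserstein-1 rate $\sqrt{\alpha}\log(1/\alpha)$.

\textit{Block comparison.} The closest work to ours is \citet{Seo}, which proves the rate $\sqrt{\alpha}$ for SGD with a Lipschitz Hessian and bounded Markovian noise. Three ingredients of our proof already appear there: starting the recursion from a Gaussian, using that Gaussian to smooth Lipschitz test functions, and reaching the stationary distribution by contraction. Seo follows the recursion through a block of order $1/\alpha$ updates. Along the block, that proof couples the iterates to a linear recursion, bounds the moments of the latter, checks that the propagated Gaussian stays nondegenerate, and replaces the noise terms one by one. It then compares the accumulated covariance with the target. Our contribution is to show that one update is enough, and that with the comparison point $(I-\alpha A)Z$ this update splits into the two separate estimates in (\ref{eq:cycle}). The block, the linear recursion and all the sums over the block disappear, and the smoothing is done by one fixed density.

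The remaining tools are classical. We construct $\Ya$ by backward iteration \citep{DF}; see \citet{DDB} for Wasserstein contraction of SGD. Dividing a one-step error by a contraction gap is the usual error estimate in Banach's fixed-point theorem, and is standard in the perturbation theory of Markov chains \citep{RS}. Exchanging a noise term for a Gaussian one is the method of \citet{Lindeberg}, and smoothing by a Gaussian summand is used in that context by \citet{Bolthausen}. Treating the drift and the noise as separate steps is familiar from the Langevin algorithm \citep{Wibisono}.

Section \ref{sec:main} states the theorem, specializes it to the three algorithms, and proves it. Section \ref{sec:rate} reads off a rate from the proof, and Section \ref{sec:conclusion} concludes.

\section{Characterizing the Limit of the Stationary Distribution}\label{sec:main}

Our assumption on the noise is that of \citet{CMM}.

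\begin{assumption}\label{as:noise}
The vectors $w_0,w_1,\dots$ are i.i.d.\ and centered, and their covariance matrix $\Sigma$ is finite and positive definite.
\end{assumption}

\subsection{Stochastic Approximation with a Contractive Update}

The following condition on $F$ is shared by all three algorithms, as we check in Section \ref{subsec:cases}.

\begin{assumption}\label{as:F}
The operator $F$ vanishes at $x^*$ and is differentiable there, with Jacobian $A$. Moreover, there are a norm $\|\cdot\|$ on $\R^d$ and constants $c,\bar\alpha>0$ such that, for all $\alpha\in(0,\bar\alpha)$ and $x,y\in\R^d$,
\begin{align}\label{eq:contraction}
\|x+\alpha F(x)-y-\alpha F(y)\|\leq(1-c\alpha)\|x-y\| .
\end{align}
\end{assumption}

Decreasing $\bar\alpha$ if necessary, we take $\bar\alpha\leq\min(1,1/c)$. Inequality (\ref{eq:contraction}) for one fixed $\alpha$ shows that $F$ is Lipschitz. Differentiating it at $x^*$ shows that $I+\alpha A$ has operator norm less than one. Hence every eigenvalue $\lambda$ of $A$ satisfies $|1+\alpha\lambda|<1$ and so has negative real part, that is, $A$ is Hurwitz. For Hurwitz $A$ and positive definite $\Sigma$, the Lyapunov equation
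\begin{align}\label{eq:lyapunov}
A\Sigma_Y+\Sigma_YA^\top+\Sigma=0
\end{align}
has the unique solution $\Sigma_Y=\int_0^\infty e^{sA}\Sigma e^{sA^\top}ds$, which is positive definite \citep[Theorem 4.6]{Khalil}.

In the rescaled variables, recursion (\ref{eq:sa}) reads
\begin{align}\label{eq:Y}
\Ya_{k+1}=T_\alpha(\Ya_k)+\sa w_k,\qquad T_\alpha(y):=y+\sa F(x^*+\sa y),
\end{align}
and $T_\alpha$ is $(1-c\alpha)$-Lipschitz by (\ref{eq:contraction}).

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:noise} and \ref{as:F}, the iterates (\ref{eq:Y}) have the following properties.
\begin{enumerate}[(1)]
\item For each $\alpha\in(0,\bar\alpha)$, the sequence $\{\Ya_k\}$ converges weakly to a random vector $\Ya$ with $\E[\|\Ya\|_2^2]<\infty$, whose distribution does not depend on the starting point.
\item As $\alpha\to0$, $\Ya$ converges weakly, and in Wasserstein-1 distance, to $Y\sim\mathcal N(0,\Sigma_Y)$, where $\Sigma_Y$ solves (\ref{eq:lyapunov}). The limit satisfies
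\begin{align}\label{eq:integral}
\E\left[\left(t^\top\Sigma t-2it^\top AY\right)e^{it^\top Y}\right]=0\qquad\text{for all }t\in\R^d .
\end{align}
\end{enumerate}
\end{theorem}

\subsection{SGD, Linear SA, and Contractive SA}\label{subsec:cases}

We verify Assumption \ref{as:F} under the hypotheses of Theorems 2.1, 2.2 and 2.3 of \citet{CMM}, in that order. In each case, (\ref{eq:lyapunov}) and (\ref{eq:integral}) become the Lyapunov equation and the integral equation stated there, so Theorem \ref{thm:main} contains all three results.

\textit{SGD.} Let $F=-\nabla f$, where $f$ is twice differentiable, $L$-smooth and $\sigma$-strongly convex. Then $x^*$ is the minimizer of $f$, and $A=-H_f$ with $H_f=\nabla^2f(x^*)$. Since $\sigma I\preceq\nabla^2f\preceq LI$, the Jacobian $I-\alpha\nabla^2f(x)$ of $x\mapsto x+\alpha F(x)$ has spectral norm at most $1-\sigma\alpha$ when $\alpha<1/L$. The mean value inequality gives (\ref{eq:contraction}) in the Euclidean norm $\|\cdot\|_2$, with $c=\sigma$.

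\textit{Linear SA.} Let $F(x)=Ax+b$ with $A$ Hurwitz, so that $x^*=-A^{-1}b$. Let $P$ be the positive definite solution of $A^\top P+PA+I=0$, and put $\|x\|^2=x^\top Px$. For $\alpha<1/(2\lambda_{\max}(A^\top PA))$,
\[
\|x+\alpha Ax\|^2=\|x\|^2-\alpha\|x\|_2^2+\alpha^2x^\top A^\top PAx\leq\|x\|^2-\frac{\alpha}{2}\|x\|_2^2\leq(1-2c\alpha)\|x\|^2,
\]
where $c=1/(4\lambda_{\max}(P))$. Taking square roots gives (\ref{eq:contraction}).

\textit{Contractive SA.} Let $F(x)=\mathcal T(x)-x$, where $\mathcal T$ is differentiable and is a $\gamma$-contraction in a weighted $\ell_2$ norm, or in any other norm. Then $x^*$ is the fixed point of $\mathcal T$, and $A=J-I$ with $J$ the Jacobian of $\mathcal T$ at $x^*$. Since $x+\alpha F(x)=(1-\alpha)x+\alpha\mathcal T(x)$, the triangle inequality gives (\ref{eq:contraction}) for $\alpha<1$, with $c=1-\gamma$.

\subsection{Proof of Theorem \ref{thm:main}}

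For integrable random vectors $U$ and $V$, we write the Wasserstein-1 distance between their distributions as
\[
W(U,V)=\sup_h\big|\E[h(U)]-\E[h(V)]\big|,
\]
where $h$ ranges over the real functions that are $1$-Lipschitz for $\|\cdot\|$. It satisfies the triangle inequality and the bound $W(U,V)\leq\E\|U-V\|$. Convergence in $W$ implies weak convergence, by the portmanteau theorem. If $T$ is $q$-Lipschitz with $q>0$, and $\xi$ is integrable and independent of $U$ and $V$, then
\begin{align}\label{eq:W}
W(T(U),T(V))\leq q\,W(U,V),\qquad W(U+\xi,V+\xi)\leq W(U,V),
\end{align}
because $(h\circ T)/q$ and $x\mapsto\E[h(x+\xi)]$ are again $1$-Lipschitz.

\subsubsection{Proof of Theorem \ref{thm:main} (1)}

Put $\Phi_k(y)=T_\alpha(y)+\sa w_k$ and $y_0=\Ya_0$. The noise is i.i.d., so $\Ya_k=\Phi_{k-1}\circ\dots\circ\Phi_0(y_0)$ has the same distribution as $V_k=\Phi_0\circ\dots\circ\Phi_{k-1}(y_0)$. Now
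\[
\|V_{k+1}-V_k\|\leq(1-c\alpha)^k\,\|\Phi_k(y_0)-y_0\|,
\]
and the last factor has a finite $L^2$ norm that does not depend on $k$. Hence $V_k$ converges in $L^2$, and $\Ya_k$ converges weakly to a square integrable $\Ya$. Replacing $y_0$ by $y_0'$ moves $V_k$ by at most $(1-c\alpha)^k\|y_0-y_0'\|$, so it does not change the limit. Finally, since $T_\alpha$ is continuous, letting $k\to\infty$ in (\ref{eq:Y}) gives
\begin{align}\label{eq:stationary}
\Ya\eqd T_\alpha(\Ya)+\sa w,
\end{align}
where $w$ is a copy of $w_0$ independent of $\Ya$. \qed

\subsubsection{Proof of Theorem \ref{thm:main} (2)}

Let $Z\sim\mathcal N(0,\Sigma_Y)$ be independent of $(\Ya,w)$, and set
\[
Z_\alpha=(I-\alpha A)Z .
\]
The next two lemmas are the two arrows of (\ref{eq:cycle}). We write $C$ for constants that depend only on $F$, $\Sigma$ and the norm.

\begin{lemma}[Drift step]\label{le:drift}
As $\alpha\to0$, we have $\E\|T_\alpha(Z_\alpha)-Z\|=o(\alpha)$.
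\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:drift}]
By the definitions of $T_\alpha$ and $Z_\alpha$,
\begin{align}\label{eq:drift}
\frac{T_\alpha(Z_\alpha)-Z}{\alpha}=\frac{F(x^*+\sa Z_\alpha)}{\sqrt{\alpha}}-AZ .
\end{align}
The right side tends to zero pointwise, because $F(x^*+v)=Av+o(\|v\|)$ and $Z_\alpha\to Z$. Its norm is at most $C\|Z\|$, because $F$ is Lipschitz and $F(x^*)=0$. The claim follows by dominated convergence.
\end{proof}

\begin{lemma}[Noise step]\label{le:noise}
As $\alpha\to0$, we have $W(Z+\sa w,Z_\alpha)=o(\alpha)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:noise}]
By the Lyapunov equation (\ref{eq:lyapunov}), the covariance of $Z_\alpha$ is $\Sigma_Y+\alpha\Sigma+\alpha^2A\Sigma_YA^\top$. Therefore
\[
Z_\alpha\eqd Z+\sa g,\qquad\text{where } g\sim\mathcal N(0,\Sigma+\alpha A\Sigma_YA^\top)\text{ is independent of }Z .
\]
Let $h$ be $1$-Lipschitz, let $p$ be the density of $Z$, and put $u(x)=\E[h(Z+x)]=\int h(z)p(z-x)\,dz$. We have to bound $|\E[u(\sa w)]-\E[u(\sa g)]|$ uniformly in $h$.

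Since $p$ is Gaussian and $h$ grows at most linearly, we may differentiate under the integral sign. If $\partial$ is a partial derivative of order two or three, then $\int\partial p=0$, so
\[
|\partial u(x)|=\left|\int\big(h(x+z)-h(x)\big)\,\partial p(z)\,dz\right|\leq\int\|z\|\,|\partial p(z)|\,dz\leq C .
\]
By Taylor's theorem, the second-order Taylor polynomial $Q$ of $u$ at the origin thus satisfies
\[
|u(x)-Q(x)|\leq C\min(\|x\|^2,\|x\|^3).
\]
The vectors $w$ and $g$ are centered and their covariances differ by $\alpha A\Sigma_YA^\top$, so
\[
\big|\E[Q(\sa w)]-\E[Q(\sa g)]\big|=\frac{\alpha^2}{2}\left|\operatorname{Trace}\big(\nabla^2u(0)A\Sigma_YA^\top\big)\right|\leq C\alpha^2 .
\]
Combining the last two displays with $\E[\|g\|^3]\leq C$, and taking the supremum over $h$, we get
\begin{align}\label{eq:noise}
W(Z+\sa w,Z_\alpha)\leq C\alpha\left(\sqrt{\alpha}+\E\left[\|w\|^2\min(1,\sa\|w\|)\right]\right).
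\end{align}
The expectation tends to zero by dominated convergence.
\end{proof}

We now finish the proof. By stationarity (\ref{eq:stationary}), the triangle inequality and (\ref{eq:W}),
\begin{align*}
W(\Ya,Z_\alpha)&\leq W\big(T_\alpha(\Ya)+\sa w,\,Z+\sa w\big)+W(Z+\sa w,Z_\alpha)\\
&\leq W\big(T_\alpha(\Ya),T_\alpha(Z_\alpha)\big)+W\big(T_\alpha(Z_\alpha),Z\big)+W(Z+\sa w,Z_\alpha)\\
&\leq(1-c\alpha)\,W(\Ya,Z_\alpha)+\E\|T_\alpha(Z_\alpha)-Z\|+W(Z+\sa w,Z_\alpha).
\end{align*}
The left side is finite by Part (1), so we may rearrange. As $W(Z_\alpha,Z)\leq\alpha\E\|AZ\|$, this yields
\begin{align}\label{eq:final}
W(\Ya,Z)\leq\frac{\E\|T_\alpha(Z_\alpha)-Z\|+W(Z+\sa w,Z_\alpha)}{c\alpha}+\alpha\E\|AZ\| ,
\end{align}
which tends to zero by Lemmas \ref{le:drift} and \ref{le:noise}.

It remains to check that $Z$ satisfies (\ref{eq:integral}). Differentiating $\phi(t)=\E[e^{it^\top Z}]=e^{-t^\top\Sigma_Yt/2}$ gives $\E[iZe^{it^\top Z}]=-\phi(t)\Sigma_Yt$. The left side of (\ref{eq:integral}) therefore equals
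\[
\phi(t)\left(t^\top\Sigma t+2t^\top A\Sigma_Yt\right)=\phi(t)\,t^\top\left(\Sigma+A\Sigma_Y+\Sigma_YA^\top\right)t,
\]
which is zero by (\ref{eq:lyapunov}). \qed

\begin{remark}
The integral equation (\ref{eq:integral}) was verified only after the limit had been found. This is why its uniqueness plays no role.
\end{remark}

\section{Obtaining a Rate of Convergence}\label{sec:rate}

Inequality (\ref{eq:final}) holds for every $\alpha\in(0,\bar\alpha)$. It gives a rate as soon as the two uses of dominated convergence are made quantitative.

\begin{proposition}\label{prop:rate}
In addition to Assumptions \ref{as:noise} and \ref{as:F}, suppose that for some $\delta\in(0,1]$ and $K<\infty$ we have $\E[\|w_0\|^{2+\delta}]<\infty$ and $\|F(x^*+v)-Av\|\leq K\|v\|^{1+\delta}$ for all $v\in\R^d$. Then $W(\Ya,Y)=O(\alpha^{\delta/2})$ as $\alpha\to0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
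The norm of (\ref{eq:drift}) is at most $K\alpha^{\delta/2}\|Z_\alpha\|^{1+\delta}+\alpha\|A^2Z\|$, whose expectation is $O(\alpha^{\delta/2})$. Since $\min(1,s)\leq s^\delta$ for $s\geq0$, the right side of (\ref{eq:noise}) is $O(\alpha^{1+\delta/2})$. Insert both bounds in (\ref{eq:final}).
\end{proof}

For $\delta=1$ this is the rate $\sqrt{\alpha}$ for i.i.d.\ noise with three moments, without the logarithmic factor of \citet{Wang}. The order $\sqrt{\alpha}$ is not new: \citet{ZX} and \citet{Seo} obtain it under their respective assumptions, which allow Markovian noise.

\section{Conclusion}\label{sec:conclusion}

We proved the Gaussian limit theorems of \citet{CMM} for SGD, linear SA and contractive SA by showing that a dilated Gaussian is almost invariant under one update. The proof keeps their hypotheses on the noise and the drift, and dispenses with their uniqueness assumption. It relies on each noise term being independent of the current iterate, and we have not addressed whether a similarly short argument exists for Markovian noise.

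\end{document}
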